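# A Short Convergence Proof for Learning General Mean-Field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the convergence and complexity theorem of Guo, Hu, Xu and Zhang for learning general mean-field games (GMFGs), in both its value-based and policy-based forms. The proof discards the first half of the run. In the second half, every learned policy is within $O(\epsilon)$ of one fixed policy, and a one-line scalar inequality finishes the argument. The same inequality, applied to logarithmic moment generating functions, proves the bounds for Q-learning and temporal difference (TD) learning in the inner loop. No convergence theorem for stochastic approximation is invoked.

## 1. Introduction

**Motivating example.** Consider a large population of firms, each deciding how much to produce at a price set by the total supply. An analyst who has a market simulator but no model can search for an equilibrium in rounds. She freezes the population, learns one firm's best response, and lets the population take a step under that response. Every learning error moves the population, and so changes the problem to be learned in the next round. How much of this history must a convergence proof keep track of?

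**Our work.** Guo, Hu, Xu and Zhang [1] formalize this procedure as the algorithms GMF-V and GMF-P. Their main result, Theorem 2 of [1] with its policy-based form Theorem 3, shows that the output is within $O(\epsilon)$ of a Nash equilibrium (NE) and bounds the number of samples.

Their proof carries the errors of all rounds through a composite contraction. It then splits the resulting convolution and estimates a geometric part and a series tail. For Q-learning it quotes a theorem of Even-Dar and Mansour [7]. For GMF-P it needs a TD analogue of that theorem, whose proof is omitted there.

We prove these results for the same algorithms, assumptions and parameters, with three simplifications.

1. **The target policy does not move.** The assumptions force the best response to be constant, so the composite map is not needed.
2. **Only the late rounds matter.** After round $K/2$ of $K$, all errors are already $O(\epsilon)$. Before that round, the diameter of the space is a sufficient bound. This removes the convolution, the tail estimate and the use of summable tolerances.
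3. **The inner loop obeys the same inequality as the outer loop.** For both Q-learning and TD, convexity gives a closed scalar recursion for the largest coordinatewise log moment generating function. This replaces both the quoted theorem and the omitted proof.

The proof of Theorem 2 consists of the short proof of Theorem 1 and Sections 6.1–6.2. Two statements in [1] need small corrections: the meaning of uniqueness when actions are tied (Remark 1), and a $K$ that should be $K+1$ in the sample count (Remark 2).

**Related works.** The framework, and the splitting of the policy error into an estimation part and a smoothing part, come from [1] and its conference version [2]. The degeneracy of continuous best responses with finite range was observed by Cui and Koeppl [3, Theorem 2]; see also [4, Remark 3.9] and the connectedness proof in [5, Lemma D.1]. Those papers treat it as a limitation of contraction assumptions, whereas here it is a step in the proof. The stability of contractions under bounded errors is classical, and underlies the analysis in [6] of games with convex action sets. A split at the midpoint already occurs in [1], inside the convolution estimate. Our outer argument is still a perturbed contraction, but it makes that split before estimating anything.

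For the inner loop, [7] proceeds by epochs. Wainwright [8] sandwiches the error using an auxiliary noise process, whose moment generating function he bounds by induction. Chen, Maguluri and Zubeldia [9] bound the moment generating function of a Moreau envelope. The idea of a recursion for exponential moments is borrowed from these two papers; we apply it directly to the coordinates of the error. Chandak [10] gives an elementary treatment of general norms and multiplicative noise, and [11, Chapter 4] treats TD by matrix products and the Azuma–Hoeffding inequality. We claim no new rate for either inner algorithm.

**Notations.** For a finite metric space $\mathcal X$, let $\mathcal P(\mathcal X)$ be its probability simplex. It is connected and complete under the Wasserstein distance $W_1$, and

$$W_1(\nu,\nu')\le \operatorname{diam}(\mathcal X)\,d_{TV}(\nu,\nu')\le \tfrac12\operatorname{diam}(\mathcal X)\sqrt{|\mathcal X|}\,\|\nu-\nu'\|_2. \tag{1}$$

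For $v\in\mathbb R^n$, $\operatorname{argmax-e}(v)$ is the uniform distribution on the maximizing coordinates. We write $\operatorname{gap}(v)$ for the difference between the two largest distinct entries, with $\operatorname{gap}(v)=\infty$ if $v$ is constant.

We use the Banach fixed-point theorem, the Bellman equations, Hölder's inequality, and Hoeffding's lemma [12]. The last states that a centered random variable $\xi$ with values in an interval of length $H$ satisfies $\mathbb E e^{\lambda\xi}\le e^{\lambda^2H^2/8}$ for all real $\lambda$.

## 2. Framework of General MFG (GMFG)

As in the learning theorems of [1], the state space $\mathcal S$ and the action space $\mathcal A$ are finite subsets of Euclidean spaces. Put

$$n=|\mathcal A|,\qquad N=|\mathcal S||\mathcal A|,\qquad \Delta=\operatorname{diam}(\mathcal S\times\mathcal A).$$

A *population* is an element $\mathcal L\in\mathcal P(\mathcal S\times\mathcal A)$. It determines a Markov decision process (MDP) $\mathcal M_{\mathcal L}$ with transitions $P(\cdot\,|s,a,\mathcal L)$, random rewards in $[0,R_{\max}]$, and discount factor $\gamma\in(0,1)$. Its optimal Q-function is $Q^\star_{\mathcal L}$. All values lie in $[0,V_{\max}]$, where $V_{\max}=R_{\max}/(1-\gamma)$.

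A *policy* is a map $\pi:\mathcal S\to\mathcal P(\mathcal A)$. Policies are compared by $D(\pi,\pi')=\max_s W_1(\pi(s),\pi'(s))$.

**Definition 1 (Stationary NE).** A pair $(\pi,\mathcal L)$ is a stationary NE if the following hold.

1. (Single player side) The policy $\pi$ is optimal in $\mathcal M_{\mathcal L}$ from every state.
2. (Population side) If $s_0$ is drawn from the state marginal of $\mathcal L$ and $\pi$ is played in $\mathcal M_{\mathcal L}$, then $(s_t,a_t)$ has law $\mathcal L$ for every $t\ge0$.

## 3. Solution for GMFGs

**Step A.** The best response $\Gamma_1(\mathcal L)$ is the optimal policy $s\mapsto\operatorname{argmax-e}(Q^\star_{\mathcal L}(s,\cdot))$. This is the selection fixed in [1, Section 4.1].

**Assumption 1.** For some $d_1\ge0$ and all populations, $D(\Gamma_1(\mathcal L),\Gamma_1(\mathcal L'))\le d_1W_1(\mathcal L,\mathcal L')$.

**Step B.** For any pair $(\pi,\mathcal L)$, the updated population $\Gamma_2(\pi,\mathcal L)$ is the law of $(s_1,a_1)$ under the dynamics in Definition 1.

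**Assumption 2.** For some $d_2,d_3\ge0$ and all policies and populations,

$$W_1\big(\Gamma_2(\pi,\mathcal L),\Gamma_2(\pi',\mathcal L')\big)\le d_2D(\pi,\pi')+d_3W_1(\mathcal L,\mathcal L'). \tag{2}$$

This is equivalent to the two separate Lipschitz conditions in [1].

**Step C.** One looks for a population that Steps A and B leave unchanged.

**Theorem 1 (Existence and uniqueness).** *Suppose that Assumptions 1 and 2 hold with $d:=d_1d_2+d_3<1$. Then $\Gamma_1$ takes a single value $\pi^\star$. There is exactly one $\mathcal L^\star$ for which $(\pi^\star,\mathcal L^\star)$ is a stationary NE, and $\mathcal L^\star=\Gamma_2(\pi^\star,\mathcal L^\star)$.*

*Proof.* A value of $\Gamma_1$ is specified by one subset of $\mathcal A$ per state, so $\Gamma_1$ has finite range. It is continuous on a connected space, hence constant. Thus $\pi^\star$ is optimal against every population.

The population condition at $t=1$ says that $\mathcal L=\Gamma_2(\pi^\star,\mathcal L)$. Conversely, such a fixed point has the form $\mu(s)\pi^\star(a|s)$, so it is the law of $(s_0,a_0)$, and each step preserves it. Since $d_3<1$, Banach's theorem gives exactly one fixed point. ∎

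**Remark 1.** Uniqueness is among equilibria with $\pi=\Gamma_1(\mathcal L)$, which is also what the proof in [1] establishes. If $\pi^\star$ is deterministic, it is the only optimal policy and there is no other NE. With ties the qualification is needed: for zero rewards and a constant transition kernel, every policy belongs to an NE.

## 4. Stabilization techniques

We recall the ingredients of the algorithms in [1].

**Simulator oracle.** The learner can draw fresh rewards and transitions from any $\mathcal M_{\mathcal L}$, and can obtain $\Gamma_2(\pi,\mathcal L)$.

**Smoothing.** For $c,c'>0$, the class $\mathcal F_{c,c'}$ consists of the maps $f:\mathbb R^n\to\mathcal P(\mathcal A)$ satisfying, for all $v,w$:

- Condition 1: $\|f(v)-f(w)\|_2\le c\|v-w\|_2$.
- Condition 2: $\|f(v)-\operatorname{argmax-e}(v)\|_2\le 2n\,e^{-c'\operatorname{gap}(v)}$.

**Projection.** Let $S_\epsilon$ be a finite $\epsilon$-net of the populations in total variation, and let $\operatorname{Proj}$ select a nearest point of it. By finiteness, there is $\phi(\epsilon)>0$ with $\operatorname{gap}(Q^\star_{\mathcal L}(s,\cdot))\ge\phi(\epsilon)$ for all $\mathcal L\in S_\epsilon$ and all $s$.

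## 5. RL algorithms for stationary GMFGs

All the algorithms share one outer loop and differ in its first line.

> **Outer loop.** Start from any $\mathcal L_0$. For $k=0,\dots,K-1$:
>
> 1. Compute an estimate $\hat Q_k$ of $Q^\star_{\mathcal L_k}$ from fresh samples.
> 2. Set $\pi_k(s)=f(\hat Q_k(s,\cdot))$ for every $s$.
> 3. Set $\mathcal L_{k+1}=\operatorname{Proj}(\Gamma_2(\pi_k,\mathcal L_k))$.

The parameters are those of [1]. Fix $\epsilon>0$, $\eta\in(0,1]$ and $\delta\in(0,\frac12]$; for larger $\delta$ the probability bounds are void. Take

$$f\in\mathcal F_{c,c'},\qquad c\ge c'\ge\frac{\log(1/\epsilon)}{\phi(\epsilon)},\qquad \epsilon_k=(k+1)^{-(1+\eta)},\qquad \delta_k=\frac{\delta}{K}, \tag{3}$$

$$K=\left\lceil 2\max\left\{\Big(\frac{c}{\eta\epsilon}\Big)^{1/\eta},\ \log_d\frac{\epsilon}{\max\{D_0,c\}}+1\right\}\right\rceil. \tag{4}$$

Here $D_0=\operatorname{diam}(\mathcal S)\operatorname{diam}(\mathcal A)$. Only its positivity is used, so if $\mathcal S$ or $\mathcal A$ is a single point, replace it by any positive number. We take $d>0$ so that $\log_d$ is defined, which can be arranged by enlarging $d_3$. Write $\Lambda=\log(K/\delta)$.

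### 5.1. Value-based algorithms

**Definition 2 (Value-based guarantee).** An algorithm *Alg* has a value-based guarantee if, for every MDP $\mathcal M$ and all $t,\rho\in(0,1]$, it uses

$$T_{\mathcal M}(t,\rho)=\sum_{i=1}^m C^{(i)}_{\mathcal M}\Big(\frac1t\Big)^{\alpha_1^{(i)}}\Big(\log\frac1t\Big)^{\alpha_2^{(i)}}\Big(\frac1\rho\Big)^{\alpha_3^{(i)}}\Big(\log\frac1\rho\Big)^{\alpha_4^{(i)}} \tag{5}$$

samples and returns $\hat Q$ such that $\|\hat Q-Q^\star\|_\infty\le t$ with probability at least $1-2\rho$.

The exponents are nonnegative. Let $C^{(i)}$ be the maximum of $C^{(i)}_{\mathcal M_{\mathcal L}}$ over the finite set $S_\epsilon\cup\{\mathcal L_0\}$.

#### 5.1.1. GMF-V

GMF-V obtains $\hat Q_k$ by running *Alg* on $\mathcal M_{\mathcal L_k}$ with $(t,\rho)=(\epsilon_k,\delta_k)$.

**Theorem 2 (Convergence and complexity of GMF-V).** *Under the assumptions of Theorem 1, let Alg have a value-based guarantee, and choose the parameters by (3)–(4). Then, with probability at least $1-2\delta$,*

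$$W_1(\mathcal L_K,\mathcal L^\star)\le C_0\,\epsilon, \tag{6}$$

*where*

$$C_0=\frac{B}{1-d}+\frac{\Delta}{D_0},\qquad B=\Delta+\tfrac32\,d_2\,n^{3/2}\operatorname{diam}(\mathcal A).$$

*In particular, $C_0$ does not depend on $\epsilon$, $\delta$ or $\eta$. The total number of samples satisfies*

$$T\le\sum_{i=1}^m\frac{2^{\alpha_2^{(i)}}}{2\alpha_1^{(i)}+1}\,C^{(i)}\,(K+1)^{2\alpha_1^{(i)}+1}\,(K/\delta)^{\alpha_3^{(i)}}\,\Lambda^{\alpha_2^{(i)}+\alpha_4^{(i)}}. \tag{7}$$

*If $K^{1-\eta}\ge e^2$, then $K+1$ may be replaced by $K$.*

**Remark 2.** In [1], (7) is printed with $K$ in all cases, which is slightly too strong. For $m=1$, $\eta=1$, exponents $(2,0,0,1)$ and $C^{(1)}_{\mathcal M}\equiv C$, the exact count is $C\Lambda\sum_{j=1}^Kj^4$, and this exceeds $C\Lambda K^5/5$. The correction does not affect the order of the bound.

#### 5.1.2. GMF-V-Q: GMF-V with Q-learning

Synchronous Q-learning and TD can be written together. Fix an MDP, a constant initial table $Q^0\equiv q_0$, and step sizes $\beta_j=(j+1)^{-h}$ with $h\in(0,1)$. Sweep $j$ draws a fresh reward $r$ and next state $s'$ for each pair $x=(s,a)$, and sets

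$$Q^{j+1}(x)=(1-\beta_j)Q^j(x)+\beta_j\big[r+\gamma Q^j(s',a')\big]. \tag{8}$$

The action $a'$, the target $\bar Q$ and a constant $\kappa$ depend on the method:

| Method | $a'$ | $\bar Q$ | $\kappa$ |
|---|---|---|---|
| Q-learning | a maximizer of $Q^j(s',\cdot)$ | $Q^\star$ | $\log n$ |
| TD for a policy $\pi$ | drawn from $\pi(s')$ | $Q^\pi$ | $0$ |

Let $I$ be the smallest interval containing $0$, $V_{\max}$ and $q_0$, and let $H$ be its length.

**Lemma 1 (Sample complexity of Q-learning and TD).** *Let $t>0$ and $\rho\in(0,1)$. For either method, $\mathbb P(\|Q^l-\bar Q\|_\infty>t)\le\rho$ whenever*

$$l^h\ge\frac{4H^2}{(1-\gamma)t^2}\Big(\log\frac{2N}{\rho}+\frac{\kappa}{1-\gamma}\Big)\qquad\text{and}\qquad l^{1-h}\ge\frac{2}{1-\gamma}\log\frac{2H}{t}. \tag{9}$$

GMF-V-Q takes $c'=c$ and the softmax map $f(v)_a=e^{cv_a}/\sum_{a'}e^{cv_{a'}}$. It obtains $\hat Q_k$ from $l_k$ sweeps of Q-learning, where $l_k$ satisfies (9) with $(t,\rho)=(\epsilon_k,\delta_k)$.

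**Corollary 1.** *Under the assumptions of Theorem 1, GMF-V-Q satisfies (6) with probability at least $1-2\delta$. With the least admissible $l_k$, it uses $O(K^{4/h+1}\Lambda^{1/h})$ samples.*

Here and below, implied constants depend only on $|\mathcal S|$, $|\mathcal A|$, $\gamma$, $R_{\max}$, $q_0$ and $h$.

### 5.2. Policy-based algorithms

**Definition 3 (Policy-based guarantee).** This is Definition 2 with a different output: a policy $\hat\pi$ such that $\|V^\star-V^{\hat\pi}\|_\infty\le t$ with probability at least $1-2\rho$.

GMF-P runs *Alg* on $\mathcal M_{\mathcal L_k}$ with $(t,\rho)=(\epsilon_k,\delta_k/2)$ to get a policy $\hat\pi_k$. It obtains $\hat Q_k$ from $l_k$ sweeps of TD for $\hat\pi_k$, where $l_k$ satisfies (9) with $(t,\rho)=((1-\gamma)\epsilon_k,\delta_k)$.

For $q_0\in[0,V_{\max}]$ and $\beta=(1-\gamma)/2$, these conditions read

$$l_k\ge\Big(\frac{R_{\max}V_{\max}\log(2N/\delta_k)}{4\beta^4\epsilon_k^2}\Big)^{1/h},\qquad l_k^{1-h}\ge\frac1\beta\log\frac{V_{\max}}{\beta\epsilon_k}.$$

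Other values of $q_0$ change only constants. Up to its unspecified constant, the prescription in [1, Lemma 3] is the sum of these two thresholds for $l_k$, with a larger logarithm in the first. It is therefore covered.

**Theorem 3 (Convergence and complexity of GMF-P).** *Under the assumptions of Theorem 1, let Alg have a policy-based guarantee, and choose the parameters by (3)–(4). Then GMF-P satisfies (6) with probability at least $1-2\delta$. If the $l_k$ are the least admissible ones, or are of the order prescribed in [1], then*

$$T\le\sum_{i=1}^m2^{\alpha_2^{(i)}+\alpha_3^{(i)}+\alpha_4^{(i)}}C^{(i)}K^{2\alpha_1^{(i)}+1}(K/\delta)^{\alpha_3^{(i)}}\Lambda^{\alpha_2^{(i)}+\alpha_4^{(i)}}+O\big(K^{4/h+1}\Lambda^{1/h}\big). \tag{10}$$

This implies the $(m+3)$-term bound of [1, Theorem 3]. The first $m$ terms agree up to the constant multiples allowed there, and the last term of (10) is its term $m+1$.

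## 6. Proof of the main results

### 6.1. A scalar inequality

**Lemma 2.** *Let $b\ge0$ and $\theta_j\in[0,1]$. If real numbers $u_j$ satisfy $u_{j+1}\le(1-\theta_j)u_j+\theta_jb$ for $p\le j<q$, then $u_q\le b+u_p\prod_{j=p}^{q-1}(1-\theta_j)$.*

*Proof.* The hypothesis says $u_{j+1}-b\le(1-\theta_j)(u_j-b)$. Iterate, and use $u_p-b\le u_p$. ∎

### 6.2. Proof of Theorem 2

Let $p=\lceil K/2\rceil$, and call round $k$ *late* if $p\le k<K$. The two terms in (4) give, respectively,

$$c\,\epsilon_k\le c\,(K/2)^{-\eta}\le\epsilon\quad\text{for late }k,\qquad\qquad d^{K-p}\le d^{K/2-1}\le\epsilon/D_0.$$

Given the past, round $k$ achieves $\|\hat Q_k-Q^\star_{\mathcal L_k}\|_\infty\le\epsilon_k$ except with probability at most $2\delta/K$. So all late rounds achieve it with probability at least $1-2\delta$. Work on that event.

In a late round we have $k\ge1$, so $\mathcal L_k\in S_\epsilon$. Also $\operatorname{argmax-e}(Q^\star_{\mathcal L_k}(s,\cdot))=\pi^\star(s)$ by Theorem 1. Comparing both $\pi_k(s)$ and $\pi^\star(s)$ with $f(Q^\star_{\mathcal L_k}(s,\cdot))$, Conditions 1 and 2 give

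$$\|\pi_k(s)-\pi^\star(s)\|_2\le c\sqrt n\,\epsilon_k+2n\,e^{-c'\phi(\epsilon)}\le3n\epsilon. \tag{11}$$

Put $u_k=W_1(\mathcal L_k,\mathcal L^\star)$. The projection moves a population by at most $\Delta\epsilon$, and $\mathcal L^\star=\Gamma_2(\pi^\star,\mathcal L^\star)$. By (2), (1) and (11), every late round satisfies

$$u_{k+1}\le\Delta\epsilon+d_2D(\pi_k,\pi^\star)+d_3u_k\le B\epsilon+d\,u_k. \tag{12}$$

Whatever happened earlier, $u_p\le\Delta$. Lemma 2 with $\theta_j=1-d$ now gives

$$u_K\le\frac{B\epsilon}{1-d}+d^{K-p}\Delta\le C_0\epsilon.$$

For (7), insert $1/\epsilon_k\le(k+1)^2$, $\log(1/\epsilon_k)\le2\Lambda$ and $1/\delta_k=K/\delta$ into (5), and use $\sum_{j=1}^Kj^{2\alpha}\le(K+1)^{2\alpha+1}/(2\alpha+1)$. If $K^{1-\eta}\ge e^2$, use instead $\epsilon_k^{-\alpha}\le K^{2\alpha}e^{-2\alpha}\le K^{2\alpha}/(2\alpha+1)$ in each of the $K$ rounds. ∎

### 6.3. Proof of Lemma 1

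The map $y\mapsto r+\gamma y$ preserves $I$ for every $r\in[0,R_{\max}]$. Hence all iterates and all brackets in (8) lie in $I$, as do the entries of $\bar Q$.

Let $E_j=Q^j-\bar Q$, and let $\xi_j(x)$ be the bracket in (8) minus its conditional mean given the earlier sweeps. Subtracting the Bellman equation for $\bar Q$ from (8) gives

$$E_{j+1}(x)=(1-\beta_j)E_j(x)+\gamma\beta_j\sum_{s'}P(s'|x)Z_j(s')+\beta_j\xi_j(x), \tag{13}$$

where

$$Z_j(s')=\begin{cases}\sum_a\pi(a|s')E_j(s',a)&\text{for TD},\\[2pt] \max_aQ^j(s',a)-\max_aQ^\star(s',a)&\text{for Q-learning}.\end{cases}$$

Fix $\lambda\in\mathbb R$, and put $\psi(X)=\log\mathbb Ee^{\lambda X}$ for bounded random variables $X$. Then $\psi(0)=0$, and $\psi$ is convex by Hölder's inequality. Define

$$u_j=\max_x\psi(E_j(x)).$$

We have $\psi(Z_j(s'))\le u_j+\kappa$. For TD this is convexity. For Q-learning, $Z_j(s')$ lies between $\min_aE_j(s',a)$ and $\max_aE_j(s',a)$, so $e^{\lambda Z_j(s')}\le\sum_ae^{\lambda E_j(s',a)}$.

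By Hoeffding's lemma, applied conditionally on the earlier sweeps, the last term of (13) adds at most $\lambda^2\beta_j^2H^2/8$ to $\psi$. The other terms form a convex combination once the missing weight $(1-\gamma)\beta_j$ is placed on $0$. Therefore

$$u_{j+1}\le\big(1-(1-\gamma)\beta_j\big)u_j+\beta_j\Big(\kappa+\frac{\lambda^2H^2\beta_j}{8}\Big).$$

Again discard the first half of the run. For $\lfloor l/2\rfloor\le j<l$ we have $l^{-h}\le\beta_j\le2l^{-h}$, and trivially $u_{\lfloor l/2\rfloor}\le|\lambda|H$. Apply Lemma 2 with $\theta_j=(1-\gamma)\beta_j$ and

$$b=\frac1{1-\gamma}\Big(\kappa+\frac{\lambda^2H^2}{4l^h}\Big).$$

Together with the second condition in (9), it gives

$$u_l\le b+|\lambda|H\,e^{-(1-\gamma)l^{1-h}/2}\le b+\frac{|\lambda|t}{2}.$$

Take $\lambda=\pm(1-\gamma)t\,l^h/H^2$. By Markov's inequality and the first condition in (9),

$$\mathbb P(\pm E_l(x)>t)\le e^{b-|\lambda|t/2}=\exp\Big(\frac{\kappa}{1-\gamma}-\frac{(1-\gamma)t^2l^h}{4H^2}\Big)\le\frac{\rho}{2N}.$$

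Sum over the two signs and the $N$ pairs $x$. ∎

### 6.4. Proof of Corollary 1 and Theorem 3

The proof of (6) used only one property of the estimates: given the past, $\|\hat Q_k-Q^\star_{\mathcal L_k}\|_\infty\le\epsilon_k$ with probability at least $1-2\delta_k$.

For the sample counts, note that $\epsilon_k\ge K^{-2}$ and $\Lambda\ge\log2$. For both algorithms, the least admissible $l_k$ therefore satisfies

$$l_k=O\big(K^{4/h}\Lambda^{1/h}+(1+\log K)^{1/(1-h)}\big)=O\big(K^{4/h}\Lambda^{1/h}\big).$$

The same holds for the prescription of [1], whose extra logarithm is $O(\Lambda)$. A sweep costs $N$ samples, so all sweeps together cost $O(K^{4/h+1}\Lambda^{1/h})$.

*Proof of Corollary 1.* Lemma 1 supplies the required accuracy, so it remains to check that softmax belongs to $\mathcal F_{c,c}$. With $\nu=f(v)$, its Jacobian is the symmetric matrix $c(\operatorname{diag}\nu-\nu\nu^\top)$. Its quadratic form at $w$ is $c\operatorname{Var}_\nu(w)\in[0,c\|w\|_2^2]$, which gives Condition 1. The $\ell_1$ distance from $f(v)$ to $\operatorname{argmax-e}(v)$ is twice the mass of the non-maximizing actions. Each has mass at most $e^{-c\operatorname{gap}(v)}$, which gives Condition 2. ∎

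*Proof of Theorem 3.* Condition on the past and work in $\mathcal M_{\mathcal L_k}$. Except with probability at most $\delta_k$, the policy-based guarantee and the Bellman equations give

$$\|Q^{\hat\pi_k}-Q^\star\|_\infty\le\gamma\|V^{\hat\pi_k}-V^\star\|_\infty\le\gamma\epsilon_k.$$

Given $\hat\pi_k$, Lemma 1 yields $\|\hat Q_k-Q^{\hat\pi_k}\|_\infty\le(1-\gamma)\epsilon_k$ except with probability at most $\delta_k$. Adding the two bounds gives the required accuracy, and (6) follows.

Each of the $K$ calls to *Alg* has $1/t\le K^2$ and $1/\rho=2K/\delta$, and both logarithms in (5) are at most $2\Lambda$. Adding the cost of the sweeps gives (10). ∎

## 7. Extension: Contractivity of the composite map alone

It is remarked in [1] that the convergence results persist if Assumptions 1 and 2 are replaced by the hypothesis that $\Gamma(\mathcal L)=\Gamma_2(\Gamma_1(\mathcal L),\mathcal L)$ is a $d$-contraction. The argument above covers this case too, without using that $\Gamma_1$ is constant.

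First, a constant $d_2$ always exists. Coupling the two action draws in the definition of $\Gamma_2$ gives

$$d_{TV}\big(\Gamma_2(\pi,\mathcal L),\Gamma_2(\pi',\mathcal L)\big)\le2\max_sd_{TV}(\pi(s),\pi'(s)).$$

So (2) holds for $\mathcal L'=\mathcal L$ with $d_2=2\Delta/d_{\min}$, where $d_{\min}$ is the least distance between distinct actions.

Now let $\mathcal L^\star$ be the fixed point of $\Gamma$. Inequality (11) holds with $\Gamma_1(\mathcal L_k)$ in place of $\pi^\star$, and (12) becomes

$$u_{k+1}\le\Delta\epsilon+d_2D(\pi_k,\Gamma_1(\mathcal L_k))+W_1(\Gamma(\mathcal L_k),\Gamma(\mathcal L^\star))\le B\epsilon+d\,u_k.$$

The rest of Section 6 is unchanged, so Theorems 2 and 3 and Corollary 1 hold under this hypothesis as well.
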